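\documentclass[a4paper,12pt]{article}
\usepackage[english]{babel}
\usepackage{amsfonts,amssymb,amsmath,a4wide}
\usepackage{amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title{Harper's inequality with small weights, and sharp deviation bounds
for functions of independent Rademacher random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a unit vector $a=(a_1,\dots,a_n)$ with positive entries, give the cube
$\{-1,1\}^n$ the distance in which changing the $i$-th sign costs $a_i$.
Tomaszewski's inequality, and the bounds of Hendriks and Van Zuijlen for equal
weights, limit the size of two opposite half-spaces at distance more than $\xi$.
We study the same question for arbitrary sets and arbitrary weights $a_i\le\xi$.
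For sufficiently small $\xi$ we prove that $\xi$-neighbourhoods satisfy Harper's
inequality without any loss, the dimension being replaced by the largest integer
$N<4/\xi^2$. This holds for the radii $k$ with $k/N$ in any fixed compact
subinterval of $(\theta,1-\theta)$, where $\theta=0.043\ldots$ is explicit and
optimal. Consequently, for small $\xi$, the central binomial bound of Hendriks
and Van Zuijlen holds for every odd function whose $i$-th difference is at most
$2a_i$. For such functions we also obtain the sharp bound for the open interval
$(-\xi,\xi)$ when $\xi=2/\sqrt M$, $M=4,6,\ldots$, and all $a_i<\xi$, and we
obtain Tomaszewski's bound $1/2$ when all $a_i\le1/3$.
\end{abstract}

\section{Introduction and result}

Let $\epsilon=(\epsilon_1,\dots,\epsilon_n)$ be a vector of independent Rademacher
random variables, let $\P$ be its distribution, and let $a$ be a unit vector with
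$a_1\ge\dots\ge a_n>0$. Tomaszewski asked whether $\P\{|a.\epsilon|\le1\}\ge1/2$.
Holzman and Kleitman \cite{HK} proved the sharp bound $\P\{|a.\epsilon|<1\}\ge3/8$
for $a_1<1$, and Keller and Klein \cite{KK} answered the question affirmatively.
Hendriks and Van Zuijlen \cite{HZ} considered $\xi\in(0,1]$ standard deviations.
For even $M$ put
$$b_M=\binom{M}{M/2}2^{-M},\qquad \alpha_M=\frac{1-b_M}2,$$
and let $m$ be the largest even integer less than $4/\xi^2$. They showed that for
\emph{equal} weights not exceeding $\xi$ one has the sharp bound
\begin{equation}\label{HZ}
\P\{|a.\epsilon|\le\xi\}\ge b_m .
\end{equation}

We shall see that for small $\xi$ neither the equality of the weights nor the
linearity of $a.\epsilon$ is needed in (\ref{HZ}). For $x,y\in\{-1,1\}^n$ and
$A\subset\{-1,1\}^n$ define
$$d(x,y)=\sum_{i:\,x_i\ne y_i}a_i,\qquad A^\xi=\{y: d(x,y)\le\xi\text{ for some }x\in A\}.$$
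Call $f:\{-1,1\}^n\to\R$ \emph{$a$-Lipschitz} if changing the $i$-th sign changes
$f$ by at most $2a_i$. Let $B_L$ be binomial with parameters $L$ and $1/2$, and
write $F_L(k)=\P\{B_L\le k\}$. Three observations lead to our result.
\begin{itemize}
\item[i)] The sets $\{a.x<-\xi\}$ and $\{a.x>\xi\}$ are at distance more than $\xi$.
So (\ref{HZ}) follows if any two sets of probability greater than $\alpha_m$ are
within distance $\xi$.
\item[ii)] Harper's inequality \cite{Ha} says that in the Hamming cube of dimension
$L$, a set of probability at least $F_L(k)$ has, together with its neighbours,
probability at least $F_L(k+1)$.
\item[iii)] If $a_1>\xi$, the half cube $A=\{x_1=1\}$ satisfies $A^\xi=A$. The
condition $a_1\le\xi$ is therefore necessary for any such inequality.
\end{itemize}
Put $H(z)=z\tanh z-\log\cosh z$. Let $z^*=1.548\ldots$ be the positive root of
$4H(z)=9H(z/2)$, and let
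$$\theta=\frac1{1+e^{2z^*}}=0.043\ldots$$

\begin{thm}\label{main}
For every $\eta>0$ there is a $\xi_0>0$ with the following property. Let
$0<\xi\le\xi_0$, let $N$ be the largest integer less than $4/\xi^2$, let
$L\in\{N-1,N\}$, and let $k$ be an integer with
$(\theta+\eta)N\le k\le(1-\theta-\eta)N$. Then
\begin{itemize}
\item[a.] for every $n$, every unit vector $a$ with $a_1\le\xi$ and every
$A\subset\{-1,1\}^n$,
\begin{equation}\label{harper}
\P(A)\ge F_L(k)\quad\Longrightarrow\quad \P(A^\xi)\ge F_L(k+1).
\end{equation}
\end{itemize}
Moreover,
\begin{itemize}
\item[b.] for suitable $a$ and $A$ both inequalities in (\ref{harper}) are equalities;
\item[c.] claim a becomes false if $\theta$ is replaced by a smaller number.
\end{itemize}
\end{thm}

\noindent The middle value of $k$ gives the announced extension of (\ref{HZ}).

\begin{cor}\label{cor}
There is an absolute constant $\xi_0>0$ such that for $a_1\le\xi\le\xi_0$:
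\begin{itemize}
\item[a.] any two sets of probability greater than $\alpha_m$ are at distance at most $\xi$;
\item[b.] for every $a$-Lipschitz $f$ there is a number $c$, equal to $0$ if $f$ is
odd, such that $\P\{f<c-\xi\}\le\alpha_m$ and $\P\{f>c+\xi\}\le\alpha_m$; in particular
$$\P\{|f-c|\le\xi\}\ge b_m;$$
\item[c.] a family of subsets of $\{1,\dots,n\}$ with $\sum_{i\in I\cap J}a_i>\xi$ for
all members $I,J$ has at most $\alpha_m2^n$ members.
\end{itemize}
In each claim $\alpha_m$ is best possible.
\end{cor}

\noindent For values of $\xi$ that need not be small we prove the following.

\begin{thm}\label{all}\leavevmode
\begin{itemize}
\item[a.] Let $M\ge4$ be even, $\xi\ge2/\sqrt M$ and $a_1<\xi$. Then any two sets of
probability greater than $\alpha_M$ are at distance less than $\xi$, and
$\P\{|f|<\xi\}\ge b_M$ for every odd $a$-Lipschitz $f$. This is sharp for $\xi=2/\sqrt M$.
\item[b.] Claims a--c of Corollary \ref{cor} hold for every $\xi<1$ if $a_1+a_2\le\xi$.
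\item[c.] They hold for $\xi=1$, where $b_m=1/2$, if $a_1\le1/3$.
\end{itemize}
\end{thm}

For $M=4$, claim a extends the theorem of Holzman and Kleitman to all odd
$a$-Lipschitz functions. It also shows that for every $\xi\le1$ and $a_1\le\xi$ the
bounds of Corollary \ref{cor} hold with $m+2$ in place of $m$. We expect that they
hold with $m$ itself, which would contain the theorem of Keller and Klein, but we
have not proved this. We have made no attempt to estimate $\xi_0$.

For unequal weights, the classical inequality $\P(A)\P(B)\le e^{-d(A,B)^2}$ (see
\cite{Ta}) gives no information on the problem in i). The results of \cite{ABS} and
\cite{Yu} on product spaces determine exponential rates, whereas the two probabilities
in (\ref{harper}) differ by a bounded factor only. For linear $f$, a small ball
bound with a non-sharp constant is given in \cite{DG}. Theorem \ref{all}c may be
compared with the range $a_1\le0.31$ which the Berry--Esseen part of \cite{KK} covers
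for linear $f$.

Our inductions over sections follow a classical pattern, see \cite{BL,Ta}. The
comparison of a discrete space with a distribution on the line, up to an additive
error, is discussed in \cite{Na}. The flow in Lemma \ref{gauss} is in the spirit of
\cite{KM}, and enlargements in two factors at once, as in Lemma \ref{absorb}, are
studied in \cite{BH}. The proof of Theorem \ref{main} has two cases. If the number of
weights above $\xi/2$ is noticeably less than $N$, approximate inequalities suffice.
Otherwise we show that the coordinates after the $N$-th cause no loss at all, because
they can be changed together with most of the first $N$.

\section{Preliminaries}

In this section $d$ and $A^t$ are defined with arbitrary weights $w_i\ge0$ in place
of the $a_i$. Let $\Phi$ and $\varphi$ be the standard normal distribution function
and density. For $R>0$ put
$$G_R(p)=\Phi(\Phi^{-1}(p)+R),\qquad 0\le p\le1 .$$
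Since $G_R'(p)=\exp(-R\Phi^{-1}(p)-R^2/2)$, this function is concave. We write
$A_+,A_-\subset\{-1,1\}^{n-1}$ for the sections of $A$ at $x_1=\pm1$.

Let $e_1,\dots,e_n\ge0$. Define $d^*(x,y)$ as the sum of the $e_i$ over the
coordinates in which $x$ and $y$ differ, \emph{the last of these coordinates being
omitted}. For $t>0$ let $A(t)=\{y:d^*(x,y)<t\text{ for some }x\in A\}$. For each sign $s$,
\begin{equation}\label{sections}
A(t)_s\supset A_s(t)\cup A_{-s},\qquad\text{and}\qquad
A(t)_s\supset A_{-s}(t-e_1)\ \text{ if }t>e_1 .
\end{equation}
Call $v>0$ \emph{admissible} for $(e_1,\dots,e_n)$ if
$\P(A(t))\ge G_{2t/\sqrt v}(\P(A))$ for all $A$ and all $t>0$. Any number greater than
an admissible one is admissible, and for $n=0$ every $v$ is admissible.

\begin{lem}\label{gauss}\leavevmode
\begin{itemize}
\item[a.] If $v$ is admissible for $(e_2,\dots,e_n)$, then $v\exp(e_1^2/v)$ is
admissible for $(e_1,\dots,e_n)$.
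\item[b.] Let $\gamma>0$ and $e_i\le\min\{c_i,(c_i+\gamma)/2\}$ for all $i$. Then
$v\ge\gamma^2$ is admissible if
$$v-0.72\,\gamma^2\log(v/\gamma^2)\ge\gamma^2+\sum c_i^2 .$$
\item[c.] If all $e_i\le1$ and $\sum e_i^2\le E$, then some $v=E+O(\log(2+E))$ is admissible.
\end{itemize}
\end{lem}

\begin{proof}
a. Define $\rho_u$ by $2\Phi(\rho_u(z))=\Phi(z-u)+\Phi(z+u)$. The right hand side is
constant along the solutions of $dz/du=\tanh(uz)$. Hence $\rho_u^{-1}$ is the flow of
this equation from time $0$ to time $u$. As $0\le\partial_z\tanh(uz)\le u$, the flow
has derivative at most $\exp(u^2/2)$, so that $\rho_u'\ge\exp(-u^2/2)$.

Let $r_\pm=\Phi^{-1}(\P(A_\pm))$, with $r_+\ge r_-$, say. If $r_+$ is infinite, then
$A$ is empty or $A(t)$ is the whole cube. Otherwise write
$$r_+=z+u,\qquad \max\{r_-,\,r_+-2e_1/\sqrt v\}=z-u,$$
so that $0\le u\le e_1/\sqrt v$ and $\P(A)\le\Phi(\rho_u(z))$. By (\ref{sections}) the
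sections of $A(t)$ have probability at least $\Phi(z\pm u+2t/\sqrt v)$. Therefore
$$\Phi^{-1}(\P(A(t)))\ge\rho_u(z+2t/\sqrt v)\ge\rho_u(z)+\frac{2t}{\sqrt v}\exp\Big(-\frac{e_1^2}{2v}\Big).$$

b. By homogeneity take $\gamma=1$. The function $\psi(v)=v-0.72\log v$ increases on
$[1,\infty)$. Start with $v=1$ and add the coordinates one at a time. It suffices to
show that coordinate $i$ increases $\psi(v)$ by at most $c_i^2$. If $y=e_i^2/v\le1$,
then $\exp y\le1+y+0.72y^2$, so the step in claim a increases $\psi$ by at most
$e_i^2+0.72\,y\,(e_i^2-1)$. This settles the case $e_i\le1$. If $e_i=1+\tau>1$, first
replace $v$ by $\max\{v,e_i^2\}$ and then take the step. The total increase is at most
$$\psi(e_i^2)-1+e_i^2+0.72(e_i^2-1)=1+2.72(2\tau+\tau^2)-1.44\log(1+\tau).$$
Since $\log(1+\tau)\ge\tau-\tau^2/2$, this is at most
$1+4\tau+3.44\tau^2\le(1+2\tau)^2\le c_i^2$.

c. Take $\gamma=1$ and $c_i=e_i$ in claim b.
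\end{proof}

For exponentially small sets we need a more accurate estimate.

\begin{lem}\label{ld}
Let $z,\kappa,t>0$ and $0\le q\le e^{2zt}\P(A)$. Then
$$\P(A(t))\ge q-q^{1+\kappa}\exp\Big(\sum_{i=1}^n\big(\kappa H(ze_i)+\tfrac12\kappa^2z^2e_i^2\big)\Big).$$
\end{lem}

\begin{proof}
For $n=0$ this is clear. Let $n\ge1$, $A\ne\emptyset$ and $\P(A_+)\ge\P(A_-)$. Put
$p_+=\P(A_+)$ and $p_-=\max\{\P(A_-),e^{-2ze_1}p_+\}$. Choose $q_\pm$ proportional to
$p_\pm$ and with mean $q$. Then $q_\pm\le e^{2zt}p_\pm$, and $q_\pm=qe^{\pm u}/\cosh u$
for some $u\in[0,ze_1]$. By (\ref{sections}) and induction, the sections of $A(t)$ have
probability at least $q_\pm-Cq_\pm^{1+\kappa}$, where $C$ is the exponential factor for
$(e_2,\dots,e_n)$. (If $p_->\P(A_-)$ and $t\le e_1$, use $q_-\le p_+$.) The mean of
these bounds is $q-Cq^{1+\kappa}e^{g(u)}$, where
$$g(u)=\log\cosh((1+\kappa)u)-(1+\kappa)\log\cosh u .$$
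The function $g$ increases on $[0,\infty)$, and $g(u)\le\kappa H(u)+\kappa^2u^2/2$ by
Taylor's formula.
\end{proof}

The remaining statements of this section involve no loss. A \emph{profile} is an
increasing concave bijection $T$ of $[0,1]$, and an \emph{orbit} of $T$ is a sequence
with $x_{i+1}=T(x_i)$. A weighted cube \emph{satisfies $T$ on an interval} if, for
all $p$ in that interval, $\P(A)\ge p$ implies $\P(A^1)\ge T(p)$.

\begin{lem}\label{lattice}
Let $(x_i)$ be an orbit of a profile $T$, and suppose that a cube satisfies $T$ on
$[x_{k-V},x_k]$. Add $V$ coordinates of weight at most $1$. Then in the new cube
$$\P(A)\ge\E\,x_{k-B_V}\quad\Longrightarrow\quad\P(A^1)\ge\E\,x_{k+1-B_V}.$$
The same holds with $\{y:d(y,A)<1\}$ in place of $A^1$ throughout, if the added weights
are less than $1$.
\end{lem}

\begin{proof}
Define $T^+$ by $T^+\big((p+Tp)/2\big)=(Tp+T^2p)/2$. Its right derivative at
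$(p+Tp)/2$ is
$$\frac{T'(p)}{1+T'(p)}\,\big(1+T'(Tp)\big),$$
which is nonincreasing in $p$. So $T^+$ is a profile, with orbit $x_i^+=(x_{i-1}+x_i)/2$.

Add one coordinate, and suppose that the old cube satisfies $T$ on $[p,Tp]$. Let $A$
have sections of probabilities $p_-\le p_+$ with $p_-+p_+\ge p+Tp$. If $p_+\ge Tp$,
one section of $A^1$ has probability at least $T^2p$ and the other at least $p_+\ge Tp$.
Otherwise $p<p_-\le p_+<Tp$, and $T(p_-)+T(p_+)\ge Tp+T^2p$ because $T$ lies above its
chord. In both cases $\P(A^1)\ge(Tp+T^2p)/2$. Thus the new cube satisfies $T^+$ on
$[x^+_{k-V+1},x^+_k]$. Now use induction on $V$.
\end{proof}

A first consequence is a form of Harper's inequality. Let $T_K$ be the piecewise
linear function with vertices $(F_{K-1}(i),F_{K-1}(i+1))$, $i=-1,\dots,K-1$. On its
$i$-th piece $(F_{K-1}(i-1),F_{K-1}(i))$ it has slope $(K-1-i)/(i+1)$, so it is concave.
The midpoint of this piece is $F_K(i)$, and hence
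\begin{equation}\label{orbits}
T_K(F_L(i))=F_L(i+1)\qquad\text{for }L\in\{K-1,K\},\ i\ge0 .
\end{equation}

\begin{cor}\label{hamming}
In the cube with $K$ weights equal to $1$, every nonempty $A$ has $\P(A^1)\ge T_K(\P(A))$.
\end{cor}

\begin{proof}
The cube with one coordinate satisfies every profile. Apply Lemma \ref{lattice} with
$V=K-1$, $T=G_R$ and a fixed $x_0\in(0,1)$, and let $R\to\infty$. The two expectations
tend to $p=F_{K-1}(k-1)+x_0\P\{B_{K-1}=k\}$ and to $T_K(p)$. So $\P(A)>p$ implies
$\P(A^1)\ge T_K(p)$ for a dense set of $p$, and the claim follows by continuity.
\end{proof}

The next lemma is the key to the exact constant. If $T$ is concave, then
$\E T(p)\le T(\E p)$, which is the wrong direction for our purpose. A slight
enlargement of $p$ reverses the inequality.

\begin{lem}\label{absorb}
Let $R>0$, $c\in(0,1)$, and let $T$ be a piecewise linear profile such that
\begin{equation}\label{slopes}
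\log\frac{T'(s)}{T'(s')}\le R\big(\Phi^{-1}(s')-\Phi^{-1}(s)\big)+\log(2\Phi(R))
\end{equation}
for all $0<s<c<s'<1$ at which the derivatives exist. Let $p,p^*$ be random variables
in $[0,1]$ with $\E p\ge c$ and $\P\{p^*>s\}\ge G_{2R}(\P\{p>s\})$ for all $s$. Then
$\E T(p^*)\ge T(c)$.
\end{lem}

\begin{proof}
Put $c'=G_R(c)$ and $Y=G_R(p^*)$. Let $X$ be a random variable in $[0,1]$ with
$\P\{X>y\}=G_R(\P\{G_R(p)>y\})$. Then $\P\{Y>y\}\ge G_R(\P\{X>y\})$.

The set $D=\{(u,z)\in\R^2:\Phi(z)<\P\{p>\Phi(u)\}\}$ has standard Gaussian measure
$\E p$, and $D+(R,R)$ has measure $\E X$. Since $D$ is closed under decreasing the
coordinates, $D+(R,R)$ contains the sum of $D$ and the Euclidean ball of radius $R$.
By the Gaussian isoperimetric inequality \cite{Bo}, that sum has measure at least
$G_R(\E p)$. Thus $\E X\ge c'$, that is, $\E(X-c')_+\ge\E(c'-X)_+$.

Let $\beta=2\Phi(R)-1$. By concavity $G_R(y)-y\ge\beta\min\{y,1-y\}$, so
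$$\E Y-c'\ge\E Y-\E X\ge\beta\int_0^1\min\big\{\P\{X>y\},\P\{X\le y\}\big\}\,dy .$$
The integral is at least $\E(X-c')_+$ if $\P\{X>c'\}\le1/2$, and at least
$\E(c'-X)_+$ otherwise. As $Y$ is stochastically larger than $X$, we find
\begin{equation}\label{gain}
\E Y-c'\ge\beta\,\E(c'-Y)_+ .
\end{equation}
Let $\Psi=T\circ G_R^{-1}$. Condition (\ref{slopes}) says that
$\Psi'(y)\le(1+\beta)\Psi'(y')$ for $y<c'<y'$. With $\sigma=\inf_{y>c'}\Psi'(y)\ge0$
it follows that
$$\Psi(y)-\Psi(c')\ge\sigma\big(y-c'-\beta(c'-y)_+\big),\qquad 0\le y\le1 .$$
Substitute $Y$, take expectations and use (\ref{gain}).
\end{proof}

\section{The original context}

Put $w_i=a_i/\xi$. From now on distances are measured with the $w_i$, so the
neighbourhood to be estimated is $A^1$. We have $1\ge w_1\ge\dots\ge w_n$ and
$4\sum w_i^2=4/\xi^2$.

To pass from $d^*$ to $d$, define
\begin{equation}\label{effective}
e_i=\begin{cases}1,&\text{if }w_i>1/2,\\ \tilde e(w_i),&\text{if }w_i\le1/2,\end{cases}
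\qquad\text{where}\quad \tilde e(w)=\min\Big\{\frac w{1-w},\frac{2w}{1+w}\Big\}\le\frac{3w}2 .
\end{equation}
Then $A(1)\subset A^1$. Indeed, if $d(x,y)>1$, then $x$ and $y$ differ in at least two
coordinates. If the first of these has weight above $1/2$, then $d^*(x,y)\ge1$.
Otherwise they differ in at least three coordinates, and $d^*(x,y)\ge1$ by Lemma
\ref{weights} in the Appendix.

\begin{proof}[Proof of Theorem \ref{main}]
Claims b and c are proved in Section \ref{examples}. For claim a we fix $\eta$ and let
$N$ be large. All constants may depend on $\eta$ only. We have $4\sum w_i^2\le N+1$.
Let $h$ be the number of weights $w_i>1/2$, and put
$$J=N+1-h,\qquad \lambda=(\log N)^{-4}.$$
Then $h\le N$ and $4\sum_{i>h}w_i^2\le J$.

\medskip\noindent\emph{Case 1: $J\ge\lambda N$.}
We show that $\P(A)\ge F_L(k)$ implies the strict inequality $\P(A^1)>F_L(k+1)$ when
$(\theta+\eta/2)L\le k\le L/2$. This also settles $k>L/2$. For if (\ref{harper}) failed
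there, the complement $B$ of $A^1$ would have $\P(B)\ge F_L(L-k-2)$. Then
$\P(B^1)>F_L(L-k-1)=1-F_L(k)$, although $B^1$ is disjoint from $A$.

Let first $L/2-L^{0.6}\le k\le L/2$, and put $x=(2k-L)/\sqrt L$. By Cram\'er's theorem
\cite[Ch.~VIII]{Pe} and Stirling's formula, uniformly in this range,
$$F_L(k)=\Phi(x)\big(1+O(L^{-0.2})\big),\qquad
\P\{B_L=k+1\}=\frac{2\varphi(x)}{\sqrt L}\big(1+O(L^{-0.2})\big).$$
In particular $\Phi^{-1}(F_L(k))=x+O(L^{-0.2})$, while $x=O(L^{0.1})$. By
(\ref{effective}) we have $\sum e_i^2\le h+9J/16\le N+1-7\lambda N/16$. So
$v=(1-\lambda/3)N$ is admissible by Lemma \ref{gauss}c, and
$$\P(A^1)-F_L(k)\ge\frac{2\varphi(x)}{\sqrt v}\big(1-O(L^{-0.1})\big)>\P\{B_L=k+1\}.$$

Now let $(\theta+\eta/2)L\le k<L/2-L^{0.6}$. For $0<i<L/2$ put
$z_i=\frac12\log\frac{L-i}i$. The standard entropy bounds read
\begin{equation}\label{entropy}
\frac1{L+1}\,e^{-LH(z_i)}\le F_L(i)\le e^{-LH(z_i)},
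\end{equation}
and the derivative of $LH(z_i)$ with respect to $i$ is $-2z_i$. The sequence $F_L$ is
log-concave. With $u=\lceil L^{0.55}\rceil$ we therefore get
$$\log\frac{F_L(k+1)}{F_L(k)}\le\frac1u\log\frac{F_L(k)}{F_L(k-u)}
\le2z_{k-u}+\frac{\log(L+1)}u=2z_k+O(L^{-0.45}).$$
Put $\kappa=\lambda^2$, $z=(1+\kappa)z_k$ and $q=e^{2z}F_L(k)$. Since $z_k\ge L^{-0.4}$,
\begin{equation}\label{qbound}
q\ge e^{\kappa z_k}F_L(k+1).
\end{equation}
The number $z$ is less than $z^*$ and bounded away from it. By Lemma \ref{entropylemma}
there is a constant $c_0>0$ with $H(ze_i)\le4w_i^2(1-c_0)H(z)$ for $i>h$, and hence
$$\sum H(ze_i)\le(N+1-c_0\lambda N)H(z)\le(N+1-c_0\lambda N)(1+\kappa)^2H(z_k).$$
Moreover $\sum e_i^2\le N+1$, and $H(z_k)$ is of the order $z_k^2\ge L^{-0.8}$. Using
(\ref{entropy}) and $\kappa=o(\lambda)$ we obtain, for a constant $c_1>0$,
$$\log q+\sum\big(H(ze_i)+\tfrac12\kappa z^2e_i^2\big)\le-c_1\lambda N^{0.2}.$$
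Lemma \ref{ld} gives $\P(A^1)\ge q\big(1-\exp(-c_1\lambda^3N^{0.2})\big)$. By
(\ref{qbound}) this exceeds $F_L(k+1)$.

\medskip\noindent\emph{Case 2: $J<\lambda N$.}
By adding coordinates of weight zero we may assume $n>N$. Put
$\delta=\max\{w_{N+1},1/3\}\le1/2$, and let $V$ be the number of weights greater than
$1-\delta$. We claim that $V\le2J$. If $\delta=1/3$, this follows from $h+7V/9\le N+1$.
If $\delta=w_{N+1}$, note that $\sum_{i\le N+1}(w_i-1/2)\le0$ by the Cauchy--Schwarz
inequality. At most $J$ terms of this sum are negative, each is at least $\delta-1/2$,
and $V$ terms exceed $1/2-\delta$. So $V\le J$.

Put $K=N-V$, so that $K\sim N$. We divide the coordinates into three groups: the first
$V$, the next $K$, whose weights are at most $1-\delta$, and those after the $N$-th,
whose weights are at most $\delta$.

Apply (\ref{effective}) to the weights $w_i/\delta$ of the third group. This gives
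$\sum e_i^2\le4\sum_{i>N}w_i^2/\delta^2\le9\lambda N$. By Lemma \ref{gauss}c, every
subset $D$ of the cube of the third group satisfies
\begin{equation}\label{light}
\P(D^\delta)\ge G_{2R}(\P(D)),\qquad\text{where }R=\frac1{\sqrt{10\lambda N}}=\frac{(\log N)^2}{\sqrt{10N}}.
\end{equation}
For the second group we use the profile
$$T(p)=\min\Big\{T_K(p),\ (K+1)p,\ 1-\frac{1-p}{K+1}\Big\}.$$
It equals $T_K$ on $[F_K(0),F_K(K-2)]$, and its slopes lie between $1/(K+1)$ and $K+1$.
Let $c$ lie in the closure of a piece of $T_K$ whose index is in $[0.03K,0.97K]$. We
verify (\ref{slopes}). Let $s<c<s'$ lie in the pieces with indices $i\le i'$. If both
indices are in $[0.01K,0.99K]$, then $\log(T'(s)/T'(s'))=O((i'-i)/K)$. Otherwise
$i'-i\ge0.01K$, and the logarithm is at most $2\log(K+1)$. On the other hand, Lemma
\ref{gauss}c, applied to Hamming balls with $K-1$ weights $e_i=1$, gives
$$\Delta:=\Phi^{-1}(s')-\Phi^{-1}(s)\ge(i'-i-1)/\sqrt K .$$
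So in all cases
$$\log\frac{T'(s)}{T'(s')}=O\Big(\frac{(i'-i)\log K}K\Big)
=O\Big(\frac{\log K}{\sqrt K}\,\Delta+\frac{\log K}K\Big).$$
Since $\log(2\Phi(R))$ is of the order $R$, condition (\ref{slopes}) holds.

Now let $A$ be a set with $\P(A)\ge c$ in the cube of the second and third groups. For
a point $y$ of the cube of the third group, let $p(y)$ be the probability of the section
of $A$ at $y$, and let $p^*(y)=\max\{p(y'):d(y,y')\le\delta\}$. A move from $y'$ to
$y$, together with the change of one sign in the second group, has length at most $1$.
By Corollary \ref{hamming}, the section of $A^1$ at $y$ has probability at least
$T(p^*(y))$. Also $\{p^*>s\}=\{p>s\}^\delta$. So (\ref{light}) and Lemma \ref{absorb} give
$$\P(A^1)\ge\E T(p^*)\ge T(c).$$

Since $\theta>0.039$ and $V=o(N)$, the cube of these two groups satisfies $T$ on
$[x_{k-V},x_k]$, where $x_i=F_{L-V}(i)$. As $L-V\in\{K-1,K\}$, the numbers
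$x_{k-V},\dots,x_{k+1}$ form part of an orbit of $T$, by (\ref{orbits}). Finally add
the first group by means of Lemma \ref{lattice}. Because $\E x_{k-B_V}=F_L(k)$ and
$\E x_{k+1-B_V}=F_L(k+1)$, the result is (\ref{harper}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
We have $m\in\{N-1,N\}$, $F_m(m/2-1)=\alpha_m$ and $F_m(m/2)=1-\alpha_m$. So claim a
follows from (\ref{harper}).

Claims b and c follow from claim a, for any $\xi$. Let $u$ be the least value with
$\P\{f\le u\}>\alpha_m$, and $u'$ the greatest value with $\P\{f\ge u'\}>\alpha_m$.
By claim a, $u'-u\le2\xi$. Take $c=(u+u')/2$, which vanishes if $f$ is odd. For claim
c, identify the family with a set $A$ of sign vectors. Then $A$ and $-A$ are at
distance more than $\xi$. Sharpness is shown in Section \ref{examples}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{all}]
Here we use $e_i=\min\{3w_i/2,(1+3w_i)/4\}$. By Lemma \ref{weights}, two points which
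differ in at least three coordinates and have $d\ge1$ also have $d^*\ge1$. Consider a
group of coordinates with $4\sum w_i^2\le s$. By Lemma \ref{gauss}b, with $c_i=3w_i/2$
and $\gamma=1/2$, a number $v\ge1/4$ is admissible for this group if
\begin{equation}\label{numeric}
v-0.18\log(4v)\ge\frac14+\frac{9s}{16}.
\end{equation}
This holds for $(s,v)=(1,1.076)$, $(3,2.35)$, $(6,4.15)$ and $(8,17/3)$. It remains true
when $s$ and $v$ are increased by the same amount.

a. We have $4\sum w_i^2\le M$ and $w_1<1$. Let $g$ be the number of indices $i<n$ with
$w_i+w_{i+1}\ge1$. Then $w_i\ge1/2$ for $i\le g$. If $g\ge1$, then also
$4\sum_{i\le g+1}w_i^2\ge g+1$. Hence $g\le M-1$, with equality only for $M$ weights
equal to $1/2$. In that case Corollary \ref{hamming} gives the claim. So assume
$s:=M-g\ge2$. The coordinates after the $g$-th satisfy $4\sum w_i^2\le s$, and any two
of them have total weight less than $1$. We choose an even $h$ and a number $v\ge1$,
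admissible for the coordinates after the $h$-th, such that $h+v+1/3\le M$.
\begin{itemize}
\item[i)] If $s\ge4$ is even, take $h=g$ and $v=s-0.65$.
\item[ii)] If $s\ge3$ is odd, take $h=g-1$ and redefine $e_g=1$. With $v_0=s-0.65$,
Lemma \ref{gauss}a gives $v=v_0\exp(1/v_0)\le v_0+1+0.72/2.35<s+2/3$.
\item[iii)] If $s=2$, take $h=g=M-2$. The coordinates after the $(g+1)$-th satisfy
$4\sum w_i^2\le1$. Further $w_{g+1}^2\le M/(4(M-1))\le1/3$, so $e_{g+1}^2<0.467$. Lemma
\ref{gauss}a gives $v=1.076\exp(0.467/1.076)<5/3$.
\end{itemize}
In each case $d^*<1$ implies $d<1$ on the coordinates after the $h$-th. So their cube
satisfies $G_{2/\sqrt v}$ for open neighbourhoods. Let $W=\sqrt vZ+2B_h-h$, where $Z$ is
standard normal and independent of $B_h$. Lemma \ref{lattice}, with $V=h$, $k=0$ and
$x_i=\Phi((2i+h-1)/\sqrt v)$, gives
$$\P(A)\ge\P\{W\le-1\}\quad\Longrightarrow\quad\P\{y:d(y,A)<1\}\ge1-\P\{W\le-1\}.$$
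By Lemma \ref{fourier}, $\P\{W\le-1\}\le\alpha_M$. This proves the statement on sets.
For odd $f$ apply it to $\{f\le-\xi\}$ and $\{f\ge\xi\}$.

b. Now $m\ge4$ and $4\sum w_i^2\le m+2$. Points with $d>1$ differ in at least three
coordinates, so $A(1)\subset A^1$. It suffices to find an admissible $v$ with
$\Phi(-1/\sqrt v)\le\alpha_m$. For $m=4$ take $v=4.15$, which gives
$\Phi(-1/\sqrt v)<0.312<5/16$. For $m\ge6$ take $v=m-1/3$, and use (\ref{numeric}) and
Lemma \ref{fourier} with $h=0$.

c. Points with $d>1$ differ in at least four coordinates. By Lemma \ref{weights} we have
$A(1)\subset A^1$ for $e_i=\min\{4w_i/3,(1+8w_i)/9\}$. Since $w_i\le1/3$, Lemma
\ref{gauss}b applies with $c_i=4w_i/3$ and $\gamma=10/27$. For $v=2.195$ the left hand
side of its condition exceeds $1.92$, and the right hand side is
$100/729+16/9<1.915$. Finally $1/\sqrt{2.195}>0.6749>\Phi^{-1}(3/4)$.
\end{proof}

\section{Examples}\label{examples}

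In case $n=N$ and $a_i=1/\sqrt N$, we have $a_i\le\xi<2a_i$. So $A^\xi$ consists of $A$
and its Hamming neighbours. The set $A=\{x_1+\dots+x_L\le2k-L\}$ proves Theorem
\ref{main}b.

In case $n=m$ and $a_i=1/\sqrt m$, the sets $\{\sum x_i\le-2\}$ and $\{\sum x_i\ge2\}$
have probability $\alpha_m$ and are at distance $2/\sqrt m>\xi$. These sets, the
function $f(x)=a.x$ and the family of all sets with more than $m/2$ elements show that
Corollary \ref{cor} is sharp. With $M$ in place of $m$ they do the same for Theorem
\ref{all}a.

In case $n$ is the largest integer less than $9/\xi^2$ and $a_i=1/\sqrt n$, the set
$A^\xi$ is, for small $\xi$, the Hamming neighbourhood of radius $2$. Fix $z>z^*$ and
put $k=\lfloor N/(1+e^{2z})\rfloor$. Let $i$ be the least integer with
$F_n(i)\ge F_N(k)$, and let $\xi\to0$. Since $n/N\to9/4$, (\ref{entropy}) gives
$i/n\to1/(1+e^{2z'})$, where $9H(z')=4H(z)$. By Lemma \ref{entropylemma}, $z'<z/2$. For
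every fixed integer $u\ge1$,
$$\frac{F_n(i+2u)}{F_N(k)}\le\frac{F_n(i+2u)}{F_n(i-1)}\longrightarrow e^{(4u+2)z'},
\qquad\frac{F_N(k+u)}{F_N(k)}\longrightarrow e^{2uz}.$$
For large $u$ the first limit is the smaller one. Starting from a Hamming ball of radius
$i$, we see that (\ref{harper}) with $L=N$ fails for one of the values
$k,\dots,k+u-1$. As $1/(1+e^{2z})$ is an arbitrary number in $(0,\theta)$, this proves
Theorem \ref{main}c.

In case $n=9$ and $a_i=1/3$, the sets $\{\sum x_i\le-3\}$ and $\{\sum x_i\ge3\}$ have
probability $65/256>1/4$ and are at distance $1$. So in Theorem \ref{all}c the bound on
the distance cannot be made strict.

\section*{Appendix}

We prove the three elementary lemmas that were used above.

\begin{lem}\label{weights}
Let $1>u_1\ge\dots\ge u_r\ge x\ge0$, with $r\ge2$ and $u_1+\dots+u_r+x\ge1$. Then
$\sum\tilde e(u_i)\ge1$. Moreover, for every integer $k$ with $2\le k\le r$,
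$$\sum_{i=1}^r\min\Big\{\frac{k+1}k\,u_i,\ \frac{1+(k^2-1)u_i}{k^2}\Big\}\ge1 .$$
\end{lem}

\begin{proof}
The function $\tilde e$ is increasing. It equals $w/(1-w)$ for $w\le1/3$ and $2w/(1+w)$
for $w\ge1/3$. If $u_2\ge1/3$, the first two terms are at least $1/2$ each. If
$u_1\le1/3$, the sum is at least $\sum u_i/(1-x)\ge1$. In the remaining case
$$\sum_{i\ge2}\tilde e(u_i)\ge\frac{\max\{x,1-u_1-x\}}{1-x}\ge\frac{1-u_1}{1+u_1}=1-\tilde e(u_1),$$
because the middle expression is smallest at $x=(1-u_1)/2$.

For the second claim put $U=\sum u_i$ and $D=\sum(u_i-1/(k+1))_+$. The sum equals
$\frac{k+1}k(U-D/k)$. If $x>1/(k+1)$, each term exceeds $1/k$. If $D=0$, use
$U\ge k/(k+1)$. Otherwise $U\ge D+1/(k+1)+(k-1)x$. Adding $k-1$ times the inequality
$U\ge1-x$ gives $kU-D\ge k^2/(k+1)$, as required.
\end{proof}

\begin{lem}\label{entropylemma}
On $(0,\infty)$ the function $H(z)/z^2$ decreases, and $H(z)/H(z/2)$ decreases strictly
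from $4$ to $1$. In particular $z^*$ is well defined, and $1.5<z^*<1.6$. For
$0<z\le1.6$ and $0\le w\le1/2$,
$$H(z\tilde e(w))\le9w^2H(z/2).$$
\end{lem}

\begin{proof}
We have $H'(z)=z/\cosh^2z$, so $H(z)/z^2=\int_0^1s\cosh^{-2}(zs)\,ds$ decreases. The
ratio of the derivatives of $H(z)$ and $H(z/2)$ is $4\cosh^2(z/2)/\cosh^2z$, which
decreases strictly. As $H(0)=0$ and $H(\infty)=\log2$, the second claim follows. The
ratio $H(z)/H(z/2)$ exceeds $2.3$ at $z=1.5$ and is less than $2.2$ at $z=1.6$.

Put $y=\tilde e(w)$. If $w\ge1/3$, then $1/2\le y\le3w/2$, and
$H(zy)\le4y^2H(z/2)\le9w^2H(z/2)$. If $0<w\le1/3$, then $w=y/(1+y)$, and it suffices to
show that $H(zy)/w^2$ increases for $0<y\le1/2$. Put $u=zy$. Differentiation shows that
$2H(u)\le u\tanh u$. Hence
$$y\frac{d}{dy}\log\frac{H(zy)}{w^2}=\frac{uH'(u)}{H(u)}-\frac2{1+y}\ge\frac{4u}{\sinh2u}-\frac2{1+y}.$$
The function $\sinh(2zy)/(2zy)$ is convex in $y$. It equals $1$ at $y=0$ and is at most
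$\sinh(1.6)/1.6<3/2$ at $y=1/2$. So it is at most $1+y$, and the derivative is nonnegative.
\end{proof}

\begin{lem}\label{fourier}
Let $h\ge0$ and $M$ be even, $v\ge1$ and $h+v+1/3\le M$. If $Z$ is standard normal and
independent of $B_h$, then $\P\{|\sqrt vZ+2B_h-h|\le1\}\ge b_M$.
\end{lem}

\begin{proof}
Let $g(t)=e^{-vt^2/2}/t$. By Fourier inversion the probability equals
$\frac2\pi\int_0^\infty g(t)\sin t\,\cos^ht\,dt$. For $j\ge1$, the integral over
$|t-j\pi|\le\pi/2$ is
$$(-1)^{j+1}\int_0^{\pi/2}\big(g(j\pi-t)-g(j\pi+t)\big)\sin t\,\cos^ht\,dt .$$
Since $g$ is decreasing and convex on $[1,\infty)$, these terms alternate in sign and
decrease in absolute value. Their sum is therefore nonnegative. On $(0,\pi/2]$ we have
the classical inequalities $e^{-t^2/2}\ge\cos t$ and $(\sin t/t)^3\ge\cos t$. So the
probability is at least
$$\frac2\pi\int_0^{\pi/2}(\cos t)^{h+v+1/3}\,dt\ge\frac2\pi\int_0^{\pi/2}\cos^Mt\,dt=b_M .$$
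\end{proof}

\end{document}
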